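# The Implicit Bias of Deep Learning Alternating Minimization: Conic Projections and the Steiner Point

Claude

*Autonomous unpublished manuscript*

## Abstract

The deep learning alternating minimization (DLAM) algorithm of Wang, Yu, Chen and Zhao replaces each activation constraint by a tube of half-width $\varepsilon$. Earlier analyses ask whether it converges. We ask which classifier it learns, and answer the question for binary classification with one hidden layer and a strictly increasing activation. With small weight decay, each hidden neuron moves along a nearly straight line to the projection of its initial weights onto a cone spanned by the signed data. From a small symmetric initialization, a wide network therefore computes a conic Steiner point of the set of consistent halfspaces. For Gaussian inputs labelled by a halfspace, we find the exact limiting test error at every width and every ratio $\alpha$ of samples to dimension. For wide networks and large $\alpha$ it is $\sqrt{1-2^{-1/3}}/\alpha\approx0.454/\alpha$. The max-margin classifier selected by gradient descent has error about $0.500/\alpha$, and the Bayes error is about $0.442/\alpha$.

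## 1 Introduction

Many classifiers fit a given training set, and the optimizer decides which of them is returned. For gradient descent this implicit bias is well studied: on separable data it leads to margin maximization [7, 12, 14].

Alternating minimization trains a network by updating weights and auxiliary variables in turn [6, 15]. The DLAM algorithm [17] differs from other such methods in one respect. It relaxes $a=h(z)$ to the hard constraint $|a-h(z)|\le\varepsilon$, and then updates $z$ and $a$ separately. Two questions about it appear not to have been asked. **1. Which network does DLAM select?** With a constraint that couples two blocks, a block method need not reach a stationary point, so the objective does not determine the answer. **2. How well does that network generalize?** One would expect a method that stalls to do worse than gradient descent.

The answer to the first question rests on a simple mechanism. The loss never pulls on the hidden weights. It only presses each activation against one wall of its tube, after which the corresponding pre-activation can move in one direction only. Weight decay supplies all of the motion, and every sample can block it. Our contributions are as follows.

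- We show that, after a bounded number of iterations, each neuron runs projected gradient descent on a hidden convex problem. This gives convergence of the hidden layer and an approximation of its whole trajectory (Theorem 1).
- We determine when a neuron does not learn at all. With random labels this happens above a sharp threshold of $2d$ samples in dimension $d$, or $4d$ for ReLU (Corollary 1).
- We identify the learned classifier as a conic Steiner point, with fixed or trained output weights (Theorem 2).
- We compute its limiting test error exactly. Sixteen hidden neurons beat the max-margin classifier when $\alpha$ is large (Theorem 3).

Section 2 reviews related work and Section 3 recalls the algorithm. Section 4 describes its limit, Section 5 computes the test error, and Section 6 concludes.

## 2 Related Work

**Alternating minimization for deep learning:** Auxiliary-variable training was developed by Carreira-Perpiñán and Wang [6] and Taylor et al. [15]. Wang et al. introduced the tube relaxation [17] and later added momentum [16]. Yan et al. proposed a triple-inertial version [23], and Xu et al. studied rates [21]. These analyses concern stationarity and speed, and do not identify the limit. For coupled multi-convex constraints, Xu and Yin described limit points by Nash conditions [22].

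**Implicit bias of gradient descent:** Soudry et al. proved convergence to the max-margin direction for linear models [14], and Chizat and Bach treated wide networks [7]. The closest counterpart of our Theorem 2 is due to Lyu et al. [12]. Under regularity conditions, they showed that gradient flow from small initialization on a leaky ReLU network reaches the max-margin linear classifier, if the data are separable and closed under $(x,y)\mapsto(-x,-y)$. Adding these reflected samples does not change the Steiner point.

**Averages of consistent classifiers:** Averaging consistent halfspaces is the idea behind the Bayes point [10, 18]. Regularizing ensemble members toward random anchors was studied by Pearce et al. [13]. The mean Gaussian projection onto a cone appears in hypothesis testing in work of Wei et al. [19]. Exact errors of the Bayes and max-margin classifiers are known [1, 2, 9], and Aubin et al. [1] showed that tuned explicit regularization comes very close to the Bayes error. We follow Bayati and Montanari [4] in using approximate message passing as a proof device; Loureiro et al. [11] obtained exact asymptotics for random-feature ensembles. We know of no earlier computation of the error of the Steiner point.

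## 3 The DLAM Algorithm

Section 3.1 states the problem and Section 3.2 lists the updates.

Table 1: Notation

| Notation | Description |
|---|---|
| $x_i\in\mathbb R^d$, $y_i\in\{\pm1\}$ | The $n$ samples; $X=[x_1,\dots,x_n]$. |
| $w_j\in\mathbb R^d$, $v_j\in\mathbb R$ | Incoming and outgoing weights of neuron $j\le m$. |
| $z_j,a_j\in\mathbb R^n$ | Its pre-activations and activations; the matrix $a$ has rows $a_j$. |
| $\zeta\in\mathbb R^n$ | The output variable. |
| $C$ | The convex cone generated by $y_1x_1,\dots,y_nx_n$. |
| $K$ | The version space $\{u: y_i\langle u,x_i\rangle\ge0\text{ for all }i\}$. |
| $\Pi_D$ | Euclidean projection onto $D$. |

### 3.1 Problem Formulation

We take the relaxed problem of [17] with one hidden layer and weight decay $\lambda>0$. As in [16], intercepts are omitted. The function $\Omega$ is proper, closed and convex, and $\rho,\varepsilon>0$.

**Problem 1.** Minimize
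$$\sum_i\ell(y_i\zeta_i)+\Omega(v)+\frac\rho2\|\zeta-a^Tv\|^2+\sum_j\Big(\frac\lambda2\|w_j\|^2+\frac\rho2\|z_j-X^Tw_j\|^2\Big)$$
subject to $|a_{ji}-h(z_{ji})|\le\varepsilon$ for all $j,i$.

The network predicts the sign of $f(x)=\sum_jv_jh(\langle w_j,x\rangle)$.

### 3.2 The Updates

**1. Update $w$.** With step parameter $\nu$,
$$w_j^{k+1}=\frac{\nu w_j^k+\rho X(z_j^k-X^Tw_j^k)}{\nu+\lambda}.\tag{1}$$

**2. Update $z$.** The entry $z_{ji}^{k+1}$ is the point of $\{u:|h(u)-a_{ji}^k|\le\varepsilon\}$ nearest to $\langle w_j^{k+1},x_i\rangle$.

**3. Update $a$.** The entry $a_{ji}^{k+1}$ is the point of $[h(z_{ji}^{k+1})-\varepsilon,\,h(z_{ji}^{k+1})+\varepsilon]$ nearest to
$$a_{ji}^k+(\rho/\tau_k)\,v_j^k\,\big(\zeta^k-(a^k)^Tv^k\big)_i .\tag{2}$$
This is the exact solution of subproblem (6) of [17], written with clipping as in [23]. The scalar $\tau_k$ is found by backtracking from $\tau_*>0$ with factor $\chi>1$, so $\tau_*\le\tau_k\le\max(\tau_*,\chi\rho\|v^k\|^2)$.

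**4. Update $v$ and $\zeta$.** The vector $v$ takes a proximal gradient step, with backtracking from a parameter $\nu'$. Then the objective is minimized exactly over $\zeta$. Hence, for $k\ge1$,
$$\rho\big(\zeta^k-(a^k)^Tv^k\big)_i=-y_i\,\ell'(y_i\zeta_i^k).\tag{3}$$

## 4 Implicit Bias Analysis

Section 4.1 gives the assumptions and Section 4.2 the results.

### 4.1 Assumptions

**Assumption 1 (Loss).** *$\ell$ is convex and continuously differentiable, and $\ell'<0$.*

**Assumption 2 (Activation).** *$h$ is strictly increasing and 1-Lipschitz, and $h(u)-h(-u)=\kappa u+o(u)$ as $u\to0$, for some $\kappa>0$.*

These cover the logistic and exponential losses, and the tanh, sigmoid, softplus and leaky ReLU activations. The expansion at zero is used only in Theorems 2 and 3.

**Assumption 3 (Start).** *$\nu\ge\rho\|X\|^2$ in operator norm, and the run starts from a forward pass: $z_j^0=X^Tw_j^0$, $a^0=h(z^0)$, $\zeta^0=(a^0)^Tv^0$.*

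With such a first trial value $\nu$, the backtracking for $w$ in [17] stops immediately and gives (1).

**Assumption 4 (Output Signs).** *There are $s_j\in\{\pm1\}$ and $0<v_-\le v_+$ such that $s_jv_j^k\in[v_-,v_+]$ for all $j,k$.*

This holds if the output weights are fixed and nonzero, or are trained within such intervals. Lemma 1 proves it for an unconstrained output layer in the setting of Theorem 2.

Put $\mu=\lambda/\rho$ and $B=\max_j\|w_j^0\|$. Fix any $U\ge mv_+(|h(0)|+2\varepsilon+B\max_i\|x_i\|)$, and set
$$\bar\tau=\max(\tau_*,\chi\rho mv_+^2),\qquad \delta=\frac{v_-}{\bar\tau}\Big|\ell'\Big(U+\frac{|\ell'(-U)|}\rho\Big)\Big|,\qquad T=1+\lceil4\varepsilon/\delta\rceil .$$
These formulas do not involve $\lambda$ or $\nu$.

**Assumption 5 (Smallness).** *$\sqrt\mu\,B\le\min(\varepsilon,\delta/2)$.*

Either small weight decay or small initialization suffices.

**Definition 1 (Conic Steiner Point).** *Let $g,g_1,g_2,\dots$ be independent $N(0,I_d)$ vectors, independent of the data. Define*
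$$S_\infty=\mathbb E_g\,\Pi_Kg,\qquad S_M=\frac1{2M}\sum_{l=1}^M\big(\Pi_Kg_l+\Pi_K(-g_l)\big).$$

The classical Steiner point of a convex body is the average maximizer of a random linear function. The vector $S_\infty$ is this average for $K$ intersected with the unit ball, weighted by the value of the maximum. By the law of large numbers, $S_M\to S_\infty$.

**Definition 2 (Symmetric Initialization).** *Let $m=4M$ and $\sigma>0$. For each $l\le M$, four neurons start at $(w^0,v^0)=(\pm\sigma g_l,\pm1/m)$, with all four choices of sign.*

This network initially computes the zero function.

### 4.2 Key Results

Three properties describe the dynamics under Assumptions 1–5. They are proved in Appendices B–D. Write $s_{ji}=s_jy_i$.

**Property 1 (Slow Motion).** *For all $j,k$, we have $\|w_j^k\|\le\|w_j^0\|$. Each of $\|z_j^k-X^Tw_j^k\|$, $\|z_j^k-X^Tw_j^{k+1}\|$ and $\|z_j^{k+1}-z_j^k\|$ is at most $\sqrt\mu\|w_j^0\|$. Assumptions 4 and 5 are not needed here.*

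This already shows that the stationarity asserted in [17, Theorem 1] can fail for Problem 1. Take $n=d=m=1$, $x_1=y_1=1$, $h(u)=u$, $v$ fixed at $1$, and $w^0=0$. Then $w^k=0$ for all $k$. Yet the problem is convex, and at $w=0$ the feasible direction $(1,1,1,1)$ in $(w,z,a,\zeta)$ has derivative $\ell'(\zeta)<0$. We use no result of [17] below.

**Property 2 (Ratchet).** *For all $k\ge T$ and all $j,i$,*
$$a_{ji}^k=h(z_{ji}^k)+\varepsilon s_{ji},\qquad s_{ji}z_{ji}^{k+1}=\max\big(s_{ji}z_{ji}^k,\ s_{ji}\langle w_j^{k+1},x_i\rangle\big).$$

**Property 3 (Hidden Convexity).** *Fix $j$ and write $w=w_j$. Let $G$ have columns $s_{ji}x_i$, let $\eta=\rho/(\nu+\lambda)$, and let $\gamma_i^k=s_{ji}(z_{ji}^k-\langle w^k,x_i\rangle)/\mu$. For all $k$,*
$$w^{k+1}=w^k+\mu\eta(G\gamma^k-w^k),\qquad\|\gamma^k\|\le k\sqrt\eta\,\|w^0\|.\tag{4}$$
*For $k\ge T$,*
$$\gamma^{k+1}=\big(\gamma^k-\eta G^T(G\gamma^k-w^k)\big)_+.\tag{5}$$
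*The map on $(\gamma,w)$ given by these two recursions is nonexpansive for the norm $(\mu\|\gamma\|^2+\|w\|^2)^{1/2}$, and all its orbits converge.*

The loss, the activation, the tolerance and the other neurons do not appear in these recursions.

**Theorem 1 (Conic Projection).** *Under Assumptions 1–5, the sequences $w_j^k,z_j^k,a_j^k$ converge. Let $p_j=\Pi_{s_jC}\,w_j^0$, and write $p_j=\sum_i\gamma^*_{ji}s_{ji}x_i$ with $\gamma_j^*\ge0$. Then, for every $k\ge0$,*
$$\Big\|w_j^k-p_j-\Big(1+\frac\lambda\nu\Big)^{-k}(w_j^0-p_j)\Big\|\le\sqrt{\frac\lambda\rho}\,\|\gamma_j^*\|+\Big(T\sqrt{\frac\lambda\nu}+T^2\frac\lambda\nu\Big)\|w_j^0\|.\tag{6}$$

*Proof.* Convergence follows from Properties 2 and 3. Drop the index $j$. Put $q=w^0-p$ and $\bar w^k=p+(1-\mu\eta)^kq$, and note that $1-\mu\eta=(1+\lambda/\nu)^{-1}$. Then
$$\bar w^{k+1}=\bar w^k+\mu\eta(G\gamma^*-\bar w^k).$$
Since $p$ is a projection onto a cone, $G^Tq\le0$ and $\langle\gamma^*,G^Tq\rangle=0$. Hence $(\gamma^*+uG^Tq)_+=\gamma^*$ for every $u\ge0$. It follows that $(\gamma^*,\bar w^k)$ is an exact orbit of the map in Property 3.

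Because $\eta\|G\|^2\le1$, (4) gives $\|G\gamma^k-p\|\le(k+1)\|w^0\|$. Subtracting the recursions for $w^k$ and $\bar w^k$ yields
$$\|w^{k+1}-\bar w^{k+1}\|\le\|w^k-\bar w^k\|+\mu\eta(k+1)\|w^0\|.$$
So $\|w^k-\bar w^k\|\le\mu\eta T^2\|w^0\|$ for $k\le T$. For $k\ge T$, nonexpansiveness gives
$$\|w^k-\bar w^k\|\le\sqrt\mu\,\|\gamma^T-\gamma^*\|+\|w^T-\bar w^T\|\le\sqrt\mu\,\|\gamma^*\|+\big(T\sqrt{\mu\eta}+T^2\mu\eta\big)\|w^0\|.$$
Finally, $\mu\eta\le\lambda/\nu$. □

The polar cone of $C$ is $-K$, so Moreau's decomposition [3] reads
$$\Pi_Cu=u+\Pi_K(-u).\tag{7}$$
Thus the signed displacement $s_j(p_j-w_j^0)$ of every neuron lies in the version space. If $K=\{0\}$, no neuron moves in the limit $\lambda\to0$.

Call neuron $j$ *frozen* if $\sup_k\|w_j^k-w_j^0\|\to0$ as $\lambda\to0$. The next statement is proved in Appendix F.

**Corollary 1 (Freezing).** *Let the output weights be fixed and nonzero, and let Assumptions 1 and 3 hold.*

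*(a) Under Assumption 2, neuron $j$ is frozen if and only if $w_j^0\in s_jC$.*

*(b) Let $h$ be ReLU, and suppose $\langle w_j^0,x_i\rangle\ne0$ for all $i$. Then neuron $j$ is frozen if and only if $w_j^0\in\operatorname{cone}\{s_{ji}x_i:\langle w_j^0,x_i\rangle>0\}$.*

*For a fixed $w_j^0\ne0$, independent standard Gaussian inputs and independent fair labels, these events have probabilities $\mathbb P(\mathrm{Bin}(n,\frac12)\ge d)$ and $\mathbb P(\mathrm{Bin}(n,\frac14)\ge d)$, respectively.*

We now pass from neurons to the network.

**Theorem 2 (Implicit Bias).** *Fix the data and $g_1,\dots,g_M$. Use the symmetric initialization, and let Assumptions 1–3 hold. Suppose that either*

*(a) the output weights are fixed, or*

*(b) they are trained with $\Omega(v)=\frac{\lambda'}2\|v\|^2$, where $\lambda'>0$ is fixed, $h(0)=0$ and $\nu'\ge4\rho mn\varepsilon^2$.*

*Then all weights converge when $\lambda$ and $\sigma$ are small. There is a constant $\kappa'>0$ such that the limiting network satisfies, for every $x$,*
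$$f(x)/\sigma\to\kappa'\langle S_M,x\rangle\qquad\text{as }(\lambda,\sigma)\to(0,0).$$
*If the data are strictly linearly separable, $S_\infty$ classifies every sample correctly.*

*Proof.* Assumptions 4 and 5 hold with $T$ independent of $\lambda$ and $\sigma$ when these are small. This is immediate in case (a), and is Lemma 1 in case (b). Since $p_j$ and $\gamma_j^*$ scale with $\sigma$, Theorem 1 gives $w_j^\infty=p_j+O(\sigma\sqrt\lambda)$.

Among the four neurons built from $g_l$, the two positive ones have $p_j=\sigma\Pi_C(\pm g_l)$. The two negative ones have the opposite vectors, because $\Pi_{-C}u=-\Pi_C(-u)$. Assumption 2 and (7) give
$$\frac1m\sum_js_jh(\langle p_j,x\rangle)=\frac{\kappa\sigma}m\sum_l\langle\Pi_Cg_l+\Pi_C(-g_l),x\rangle+o(\sigma)=\frac{\kappa\sigma}2\langle S_M,x\rangle+o(\sigma).\tag{8}$$
This proves (a). In case (b), Lemma 1 gives $v_j^\infty=s_jv_*+O(\sigma)$, and $h(\langle w_j^\infty,x\rangle)=O(\sigma)$. So (8) gives the claim with $\kappa'=mv_*\kappa/2$.

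Finally, $y_i\langle\Pi_Kg,x_i\rangle$ is nonnegative, and it is positive on the open set of strict separators $g$. Hence $y_i\langle S_\infty,x_i\rangle>0$. □

## 5 Test Error

This section evaluates the classifier of Theorem 2 analytically. No simulations are used.

### 5.1 Setup

Let $x_i\sim N(0,I_d)$ be independent, and let $y_i=\operatorname{sign}\langle\beta,x_i\rangle$ for a unit vector $\beta$. Let $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$. The test error is the probability of misclassifying a fresh sample. For a linear classifier it equals the angle to $\beta$ divided by $\pi$. Put
$$\theta=\arctan(\pi/\alpha),\qquad b=\theta\cot\theta\in(\cos^2\theta,1),\qquad r=\sqrt{1-b}.$$
For $c\in[-1,1]$, let $\omega_c\in[0,\pi]$ solve
$$\sin\omega-\omega\cos\omega=2(\tan\theta-\theta)(\cos\omega-c).\tag{9}$$
The left side increases from $0$ to $\pi$, and the right side decreases from a nonnegative value to a nonpositive one. So the root exists and is unique. For $c=0$ the equation is $\tan\omega-\omega=2(\tan\theta-\theta)$.

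### 5.2 Performance Comparison

The following property is proved in Appendix E.

**Property 4 (Overlaps).** *Let $g,g'$ be jointly Gaussian $N(0,I_d)$ vectors with cross-covariance $cI_d$, independent of the data. In probability,*
$$\frac{\langle\Pi_Kg,\beta\rangle}{\sqrt d}\to r\cos\theta,\qquad\frac{\|\Pi_Kg\|^2}d\to r^2,\qquad\frac{\langle\Pi_Kg,\Pi_Kg'\rangle}d\to r^2\cos\omega_c .$$

**Theorem 3 (Exact Test Error).** *For $1\le M\le\infty$, the test error of $S_M$ converges in probability to*
$$e_M(\alpha)=\frac1\pi\arccos\frac{\cos\theta}{\sqrt{V_M}},\qquad V_M=\Big(1-\frac1M\Big)\cos\omega_0+\frac{1+\cos\omega_{-1}}{2M}.$$
*For finite $M$, the limiting network of DLAM has the same asymptotic error for all fixed $\lambda,\rho,\varepsilon>0$, under Assumptions 1–3, with fixed output weights and symmetric initialization of scale $\sigma\le1/d$. Moreover,*
$$\lim_{\alpha\to\infty}\alpha\,e_M(\alpha)=\Big(1-2^{-1/3}+\frac{2^{-1/3}-2^{-2/3}}M\Big)^{1/2}.\tag{10}$$

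*Proof.* For finite $M$, the $4M^2$ ordered pairs drawn from the vectors $\pm g_l$ include $2M$ with $c=1$ and $2M$ with $c=-1$. The rest have $c=0$. Property 4 gives
$$\langle S_M,\beta\rangle/\sqrt d\to r\cos\theta,\qquad\|S_M\|^2/d\to r^2V_M.$$
For $M=\infty$, these two quantities are the conditional expectations, given the data, of the first and third quantities in Property 4 with $c=0$. Those are uniformly integrable because $\|\Pi_Kg\|\le\|g\|$. So the same limits hold, which proves the formula.

Now consider DLAM. With probability tending to one, $B\asymp\sigma\sqrt d\le d^{-1/2}$ and $\max_i\|x_i\|\le2\sqrt d$. Thus $U,\delta,T$ can be chosen independently of $d$, and Assumption 5 holds. Also $\nu\ge\rho\|x_1\|^2\ge\rho d/2$, and Lemma 2 gives $\|\gamma_j^*\|=O(B/\sqrt d)$. By (6),
$$\|w_j^\infty-p_j\|=O(B/\sqrt d).$$
For a fresh $x$, we therefore have $\langle w_j^\infty-p_j,x\rangle=o_P(B)$ and $\langle p_j,x\rangle=O_P(B)$, with $B\to0$. The computation in (8) gives $f(x)=\frac{\kappa\sigma}2\langle S_M,x\rangle+o_P(B)$. The main term is conditionally Gaussian with standard deviation of order $B$. Hence $f(x)$ and $\langle S_M,x\rangle$ have the same sign with probability tending to one.

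As $\alpha\to\infty$, we have $\theta\sim\pi/\alpha$, and (9) gives $\omega_c^3\sim2(1-c)\theta^3$ for $c<1$. Therefore
$$\sin^2(\pi e_M)=1-\frac{\cos^2\theta}{V_M}=\theta^2\Big(1-\Big(1-\frac1M\Big)2^{-1/3}-\frac{2^{-2/3}}M\Big)+o(\theta^2),$$
which is (10). □

Table 2: Limit of $\alpha\times$ test error as $\alpha\to\infty$ (approximate values)

| Classifier | Constant |
|---|---|
| Displacement of one neuron (Property 4) | 1 |
| DLAM, 4 neurons | 0.608 |
| Max-margin classifier [1, 9] | 0.500 |
| DLAM, 16 neurons | 0.497 |
| DLAM, 64 neurons | 0.465 |
| DLAM, wide limit | 0.454 |
| Bayes optimum [1, 2] | 0.442 |

Without any tuning, wide DLAM closes about four fifths of the gap between the max-margin classifier and the Bayes optimum.

## 6 Conclusion

The tube constraints of DLAM turn weight decay into a learning rule. Each neuron computes a conic projection, and the network averages these projections into a Steiner point of the version space. On Gaussian halfspace data with large $n/d$, this generalizes better than margin maximization. The same mechanism stops the hidden layer from learning when the version space is trivial. Our results concern one hidden layer and binary labels, and for ReLU we have determined only when a neuron freezes.

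## References

[1] B. Aubin, F. Krzakala, Y. M. Lu, L. Zdeborová. Generalization error in high-dimensional perceptrons: Approaching Bayes error with convex optimization. *NeurIPS*, 2020.

[2] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.

[3] H. H. Bauschke, P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

[4] M. Bayati, A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Transactions on Information Theory*, 2012.

[5] R. Berthier, A. Montanari, P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. *Information and Inference*, 2020. Numbering as in arXiv:1708.03950.

[6] M. Carreira-Perpiñán, W. Wang. Distributed optimization of deeply nested systems. *AISTATS*, 2014.

[7] L. Chizat, F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. *COLT*, 2020.

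[8] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[9] A. Engel, C. Van den Broeck. *Statistical Mechanics of Learning*. Cambridge University Press, 2001.

[10] R. Herbrich, T. Graepel, C. Campbell. Bayes point machines. *JMLR*, 2001.

[11] B. Loureiro, C. Gerbelot, M. Refinetti, G. Sicuro, F. Krzakala. Fluctuations, bias, variance & ensemble of learners: Exact asymptotics for convex losses in high-dimension. arXiv:2201.13383, 2022.

[12] K. Lyu, Z. Li, R. Wang, S. Arora. Gradient descent on two-layer nets: Margin maximization and simplicity bias. *NeurIPS*, 2021.

[13] T. Pearce, F. Leibfried, A. Brintrup. Uncertainty in neural networks: Approximately Bayesian ensembling. *AISTATS*, 2020.

[14] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

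[15] G. Taylor, R. Burmeister, Z. Xu, B. Singh, A. Patel, T. Goldstein. Training neural networks without gradients: A scalable ADMM approach. *ICML*, 2016.

[16] J. Wang, H. Li, L. Zhao. Accelerated gradient-free neural network training by multi-convex alternating optimization. *Neurocomputing*, 2022.

[17] J. Wang, F. Yu, X. Chen, L. Zhao. The global convergence of the alternating minimization algorithm for deep neural network problems. Early version of arXiv:1811.04187, 2018.

[18] T. L. H. Watkin. Optimal learning with a neural network. *Europhysics Letters*, 1993.

[19] Y. Wei, M. J. Wainwright, A. Guntuboyina. The geometry of hypothesis testing over convex cones. *Annals of Statistics*, 2019.

[20] J. G. Wendel. A problem in geometric probability. *Mathematica Scandinavica*, 1962.

[21] J. Xu, C. Bao, W. Xing. Convergence rates of training deep neural networks via alternating minimization methods. arXiv:2208.14318, 2022.

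[22] Y. Xu, W. Yin. A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion. *SIAM Journal on Imaging Sciences*, 2013.

[23] C. Yan, J. Xu, Q. Wang, Z. Peng. A triple-inertial accelerated alternating optimization method for deep learning training. arXiv:2503.08489, 2025.

# Appendix

## A Lemmas for the Proofs

**Lemma 1.** *In case (b) of Theorem 2, let $\lambda\le1$ and let $\sigma$ be small enough. Then Assumptions 4 and 5 hold, and $v^k$ converges to $v_*s+O(\sigma)$, where $s=(s_j)$ lists the initial signs. The numbers $v_\pm$, $T$, $v_*>0$ and the implied constant are independent of $\lambda$ and $\sigma$.*

*Proof.* By Property 1, $h(z_{ji}^k)=O(\sigma)$ uniformly in $k$. So $|a_{ji}^k|\le2\varepsilon$, the trial value $\nu'$ is always accepted, and
$$(\nu'+\lambda')v^{k+1}=\nu'v^k+\rho\,a^{k+1}\big(\zeta^k-(a^{k+1})^Tv^k\big).$$

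*A reference run.* Consider the updates with $\sigma=0$ and a prescribed sequence $\tau_k\ge\tau_*$. By symmetry, $v_j^k=s_j\hat v_k$, $a_{ji}^k=s_{ji}\hat a_k$ and $\zeta_i^k=y_i\hat\zeta_k$, with $\hat v_0=1/m$ and $\hat a_0=\hat\zeta_0=0$. The updates become
$$\hat a_{k+1}=\min\big(\varepsilon,\ \hat a_k+\rho\hat v_k(\hat\zeta_k-m\hat a_k\hat v_k)/\tau_k\big),$$
$$(\nu'+\lambda')\hat v_{k+1}=\nu'\hat v_k+\rho n\hat a_{k+1}(\hat\zeta_k-m\hat a_{k+1}\hat v_k),$$
with $\rho(\hat\zeta_k-m\hat a_k\hat v_k)=|\ell'(\hat\zeta_k)|$ for $k\ge1$. Since $\nu'>\rho mn\varepsilon^2$, induction shows that $\hat v_k>0$, $\hat\zeta_k\ge0$, and $\hat a_k$ is nondecreasing.

It follows that $(\nu'+\lambda')\hat v_{k+1}\le\nu'\hat v_k+n\varepsilon|\ell'(0)|$. Thus $\hat v_k\le v_+/2$, where $v_+=2\max(1/m,n\varepsilon|\ell'(0)|/\lambda')$. This fixes $\bar\tau$, and from now on we require $\tau_k\le\bar\tau$.

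The numbers $\hat\zeta_k$ are bounded above, so $\hat\zeta_k\ge|\ell'(\hat\zeta_k)|/\rho$ is bounded away from zero for $k\ge1$. Since $\hat v_1=\nu'/(m(\nu'+\lambda'))$, the numbers $\hat a_k\ge\hat a_2$ are bounded away from zero for $k\ge2$. Finally, $(\nu'+\lambda')\hat v_{k+1}\ge\rho n\hat a_{k+1}\hat\zeta_k$. Hence $\hat v_k\ge2v_-$ for some $v_->0$ that does not depend on the sequence $\tau_k$. Fix $U,\delta,T$ valid for all $\sigma\le1$. Assumption 5 then holds for small $\sigma$.

*Comparison.* Let $k_1$ be the first time at which the true run has some $s_jv_j^k\notin[v_-,v_+]$. Give the reference run the true values $\tau_k$ for $k<k_1$. The updates of $(a,v,\zeta)$ are Lipschitz in $(a,v,\zeta,h(z))$ on bounded sets. So the two runs differ by $O(\sigma)$ up to time $\min(T,k_1)$.

The proof of the first identity of Property 2 at time $k$ uses Assumption 4 only at earlier times. Hence $a^k=\varepsilon sy^T+O(\sigma)$ for $T\le k\le k_1$, with exact equality in the reference run. Define
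$$\mathcal E_a(v)=\min_\zeta\Big\{\sum_i\ell(y_i\zeta_i)+\frac\rho2\|\zeta-a^Tv\|^2\Big\},\qquad\Gamma_a(v)=\frac{\nu'v-\nabla\mathcal E_a(v)}{\nu'+\lambda'}.$$
When $|a_{ji}|\le2\varepsilon$, the function $\mathcal E_a$ is convex with $\nu'$-Lipschitz gradient. So $\Gamma_a$ is a contraction with ratio $\nu'/(\nu'+\lambda')$.

For $T\le k<k_1$, both runs satisfy $v^{k+1}=\Gamma_{\varepsilon sy^T}(v^k)+O(\sigma)$. They therefore stay within $O(\sigma)$ of each other through time $k_1$, uniformly in $k_1$. This forces $k_1=\infty$ for small $\sigma$.

The reference run converges to the unique fixed point $v_*s$ of $\Gamma_{\varepsilon sy^T}$. In the true run $a^k\to a^\infty$ by Theorem 1, so $v^{k+1}=\Gamma_{a^\infty}(v^k)+o(1)$, and $v^k$ converges too. □

In the setting of Section 5, take $\beta$ to be the first basis vector and put $N=d-1$. Let $H$ have rows $y_ix_i^T/\sqrt N$. Then $H=[\,t/\sqrt N,\ A\,]$, where the $t_i$ are independent absolute values of standard Gaussians. The $n\times N$ matrix $A$ has independent $N(0,1/N)$ entries and is independent of $t$.

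**Lemma 2.** *There is $c_0=c_0(\alpha)>0$ such that, with probability tending to one, $\|H^T\gamma\|\ge c_0\|\gamma\|$ for all $\gamma\ge0$.*

*Proof.* For $k\le N$, the singular values of a $k\times N$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt N$, except with probability $2e^{-u^2/2}$ [8]. By a union bound and the law of large numbers, for a small fixed $\iota>0$ the following hold with probability tending to one:

- $\|A\|\le L:=2+\sqrt\alpha$;
- $\|A^Tu\|\ge\|u\|/2$ whenever $u$ has at most $2\iota n$ nonzero entries;
- at most $\iota n$ indices have $t_i\le\iota$.

Let $\gamma\ge0$ be a unit vector, and let $I=\{i:t_i\le\iota\text{ or }\gamma_i^2>1/(\iota n)\}$. Then $|I|\le2\iota n$, and
$$\|\gamma_{I^c}\|^2\le\iota^{-3/2}\langle t,\gamma\rangle/\sqrt n,\qquad\|A^T\gamma\|\ge\tfrac12-(L+\tfrac12)\|\gamma_{I^c}\|.$$
So either $\|A^T\gamma\|\ge1/4$ or $\langle t,\gamma\rangle/\sqrt n\ge\iota^{3/2}/(4L+2)^2$. □

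The last lemma is the state evolution theorem [5, Theorem 1 and Corollary 2], rescaled to our normalization.

**Lemma 3.** *Let $\mathsf q^0\in\mathbb R^N$, $\psi:\mathbb R^n\to\mathbb R^n$ and $\phi_k:\mathbb R^N\to\mathbb R^N$ be deterministic, with the maps Lipschitz uniformly in $N$. Put $\phi_0\equiv\mathsf q^0$ and $\mathsf f^{-1}=0$, and iterate*
$$\mathsf p^k=A\mathsf q^k-\mathsf b_k\mathsf f^{k-1},\quad\mathsf f^k=\psi(\mathsf p^k),\quad\mathsf h^{k+1}=A^T\mathsf f^k-\mathsf d_k\mathsf q^k,\quad\mathsf q^{k+1}=\phi_{k+1}(\mathsf h^{k+1}).$$
*Let $(P^k)$ and $(Z^k)$ be independent centered Gaussian families with i.i.d. coordinates and*
$$\mathbb EP_i^kP_i^l=\lim\tfrac1N\mathbb E\langle\phi_k(Z^k),\phi_l(Z^l)\rangle,\qquad\mathbb EZ_i^{k+1}Z_i^{l+1}=\lim\tfrac1N\mathbb E\langle\psi(P^k),\psi(P^l)\rangle.$$
*Suppose that such limits exist and are finite for every covariance of the inputs, that all the resulting variances are positive, and that*
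$$\mathsf b_k=\lim\tfrac1N\mathbb E\operatorname{div}\phi_k(Z^k),\qquad\mathsf d_k=\lim\tfrac1N\mathbb E\operatorname{div}\psi(P^k).$$
*Then any uniformly pseudo-Lipschitz function of finitely many $\mathsf p^k,\mathsf h^k$ differs by $o_P(1)$ from its expectation at $P^k,Z^k$.*

We apply it only to normalized inner products of Lipschitz functions of the iterates.

## B Proof of Property 1

*Proof.* Let $E(w,z)=\frac\lambda2\|w\|^2+\frac\rho2\|z-X^Tw\|^2$. Since $\nu\ge\rho\|X\|^2$, update (1) minimizes a majorant of $E(\cdot,z_j^k)$ that is tight at $w_j^k$. The feasible set in the update of $z_{ji}$ is a closed interval containing $z_{ji}^k$. Hence
$$z_{ji}^{k+1}\text{ lies between }z_{ji}^k\text{ and }\langle w_j^{k+1},x_i\rangle.\tag{11}$$
Therefore
$$E(w_j^{k+1},z_j^{k+1})\le E(w_j^{k+1},z_j^k)\le E(w_j^k,z_j^k)\le E(w_j^0,z_j^0)=\tfrac\lambda2\|w_j^0\|^2.$$
This gives the first three bounds, and (11) gives the last. □

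## C Proof of Property 2

*Proof.* By Property 1 and Assumption 5, $|z_{ji}^k|\le B\|x_i\|+\varepsilon$. So the entries of $(a^k)^Tv^k$ lie in $[-U,U]$. Let $k\ge1$. Since $|\ell'|$ is nonincreasing, (3) gives first $y_i\zeta_i^k\ge-U$ and then $y_i\zeta_i^k\le U+|\ell'(-U)|/\rho$. Thus the point (2) equals $a_{ji}^k+s_{ji}\delta_k$ for some $\delta_k\ge\delta$.

Let $\Delta_k=\varepsilon+s_{ji}(h(z_{ji}^k)-a_{ji}^k)\in[0,2\varepsilon]$ be the distance to the wall in direction $s_{ji}$. The value $a_{ji}^k$ is feasible for $z_{ji}^{k+1}$, so only that wall can clip the step. Also $|h(z_{ji}^{k+1})-h(z_{ji}^k)|\le\sqrt\mu B\le\delta/2$. Hence
$$\Delta_{k+1}=\big(\Delta_k+s_{ji}(h(z_{ji}^{k+1})-h(z_{ji}^k))-\delta_k\big)_+\le(\Delta_k-\delta/2)_+ .$$
So $\Delta_k=0$ for $k\ge T$, which is the first identity.

For such $k$, the feasible set for $z_{ji}$ is $\{u:0\le s_{ji}(h(u)-h(z_{ji}^k))\le2\varepsilon\}$. The target $\langle w_j^{k+1},x_i\rangle$ is within $\varepsilon$ of $z_{ji}^k$, so it satisfies the upper bound. By strict monotonicity, the lower bound says $s_{ji}u\ge s_{ji}z_{ji}^k$. This gives the second identity. □

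## D Proof of Property 3

*Proof.* Since $\rho X(z_j^k-X^Tw^k)=\lambda G\gamma^k$, update (1) is the recursion in (4). Consequently,
$$s_{ji}\big(z_{ji}^k-\langle w^{k+1},x_i\rangle\big)/\mu=\big(\gamma^k-\eta G^T(G\gamma^k-w^k)\big)_i .$$
By (11), $\gamma_i^{k+1}$ is this number times a factor in $[0,1]$. As $\eta\|G\|^2\le1$ and $\|w^k\|\le\|w^0\|$, we get $\|\gamma^{k+1}\|\le\|\gamma^k\|+\sqrt\eta\|w^0\|$. Since $\gamma^0=0$, this proves (4). For $k\ge T$, Property 2 says that $\gamma_i^{k+1}$ is the positive part of the same number, which is (5).

Now put $u=w/\sqrt\mu$. The two recursions are exactly one projected gradient step, of size $\eta$, for
$$\min_{\gamma\ge0,\ u\in\mathbb R^d}\ \tfrac12\|G\gamma-\sqrt\mu\,u\|^2 .$$
This convex problem has a minimizer, and its gradient is Lipschitz with constant $\|G\|^2+\mu\le1/\eta$. For such a problem and step size, the projected gradient map is nonexpansive and every orbit converges [3]. □

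## E Proof of Property 4

*Proof.* We construct approximate projections whose overlaps can be computed, and then show that they are close to the true projections.

**1. The iteration.** Fix an integer $k_0\ge2$. Let $g^{(k)}=g$ for $1\le k\le k_0$ and $g^{(k)}=g'$ for $k_0<k\le2k_0$. The subscript $\perp$ denotes the last $N$ coordinates. Put $\mathsf q^0=r\sin\theta\,\mathbf 1$, $\mathsf f^{-1}=0$, and
$$\mathsf p^k=A\mathsf q^k-\mathsf f^{k-1},\qquad\mathsf f^k=(-r\cos\theta\;t-\mathsf p^k)_+,\qquad\mathsf q^{k+1}=A^T\mathsf f^k+b\,\mathsf q^k+r^2g_\perp^{(k+1)}.\tag{12}$$
Condition on $t,g,g'$, realized as initial segments of infinite i.i.d. sequences. This is the iteration of Lemma 3 with $\phi_k(u)=u+r^2g_\perp^{(k)}$, $\mathsf b_k=1$ and $\mathsf d_k=-b$. The required limits exist almost surely by the law of large numbers. It remains to check the variances and the value of $\mathsf d_k$.

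Suppose that $P_i^k$ has variance $r^2\sin^2\theta$, as it does for $k=0$. In polar coordinates, write $t_i=R\sin\varphi$ and $P_i^k=-r\sin\theta\,R\cos\varphi$. Here $\varphi$ is uniform on $(0,\pi)$ and independent of $R$, and $\mathbb ER^2=2$. The corresponding entry of $\psi(P^k)$ is $F=rR\,(\sin(\theta-\varphi))_+$. Integrating over $\varphi\in(0,\theta)$ and using $\alpha=\pi\cot\theta$ gives
$$\alpha\,\mathbb P(F>0)=b,\qquad\alpha\,\mathbb EF^2=r^2(b-\cos^2\theta),\qquad\alpha\,\mathbb E[t_iF]=r^3\cos\theta.\tag{13}$$
The first identity confirms $\mathsf d_k=-b$. By the second, $Z_i^{k+1}$ has positive variance, and $P_i^{k+1}$ has variance $r^2(b-\cos^2\theta)+r^4=r^2\sin^2\theta$. By induction, Lemma 3 applies.

**2. The overlaps.** Put $Q_{k,l}=\cos^2\theta+\mathbb EP_i^kP_i^l/r^2\in[\cos2\theta,1]$. Write $Q_{k,l}=\cos\omega$ with $\omega\in[0,2\theta]$. Let
$$Y=t_i\cos\theta+P_i^k/r,\qquad Y'=t_i\cos\theta+P_i^l/r,\qquad J(Q_{k,l})=\mathbb E[(-Y)_+(-Y')_+].$$
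If $g^{(k+1)}$ and $g^{(l+1)}$ have correlation $c'$, Lemma 3 gives
$$Q_{k+1,l+1}=\Psi_{c'}(Q_{k,l}),\qquad\Psi_{c'}(Q)=\cos^2\theta+\alpha J(Q)+(1-b)c'.$$

Gaussian integration by parts, conditionally on $t_i$, gives $J'(Q)=\mathbb P(Y<0,Y'<0)$. The variables $Y,Y'$ are distributed as the margins of two unit linear classifiers at angle $\theta$ to $\beta$ and at angle $\omega$ to each other. Each errs with probability $\theta/\pi$, and exactly one errs with probability $\omega/\pi$. So both err with probability $(2\theta-\omega)/(2\pi)$, and
$$\Psi_{c'}'(\cos\omega)=(\theta-\omega/2)\cot\theta\in[0,b].$$
By (13), $\Psi_{c'}(1)=b+(1-b)c'$. Integrating,
$$\Psi_{c'}(\cos\omega)=b\cos\omega+\tfrac12\cot\theta\,(\sin\omega-\omega\cos\omega)+(1-b)c'.$$

This map sends $[\cos2\theta,1]$ into itself, because $\Psi_{c'}(1)\le1$, $J\ge0$ and $1-b\le\sin^2\theta$. It is a contraction with ratio $b$. Its fixed-point equation is (9), so its fixed point is $\cos\omega_{c'}$, which equals $1$ when $c'=1$. Iterating from $Q_{0,1}$, $Q_{k_0,k_0+1}$ and $Q_{0,k_0}$ gives
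$$1-Q_{k-1,k}\le2b^{k_0-1}\quad(k=k_0,\,2k_0),\qquad|Q_{k_0,2k_0}-\cos\omega_c|\le2b^{k_0}.\tag{14}$$

Define $\tilde u^k=(r\cos\theta\sqrt N,\ \mathsf q^k)\in\mathbb R^d$. By Lemma 3, $\langle\tilde u^k,\tilde u^l\rangle/N\to r^2Q_{k,l}$ in probability.

**3. Comparison with the projection.** Let $k\in\{k_0,2k_0\}$. The bounds below hold with probability tending to one, and their implied constants depend only on $\alpha$. Put
$$\tilde\gamma=\mathsf f^{k-1}/r^2,\qquad\tilde\xi=(r\cos\theta\;t+\mathsf p^{k-1})_+ .$$
These vectors are nonnegative and orthogonal. Define the residuals
$$e_1=\tilde u^k-g^{(k)}-H^T\tilde\gamma,\qquad e_2=H\tilde u^k-\tilde\xi .$$
By (12), $e_2=\mathsf p^k-\mathsf p^{k-1}$ and $(e_1)_\perp=\frac b{1-b}(\mathsf q^{k-1}-\mathsf q^k)$. By the third identity in (13), the first coordinate of $e_1$ is $o_P(\sqrt N)$. Lemma 3 and (14) therefore give
$$\|e_1\|+\|e_2\|=O(b^{k_0/2}\sqrt N).$$

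The exact projection $u=\Pi_Kg^{(k)}$ satisfies $u=g^{(k)}+H^T\gamma$ and $Hu=\xi$, where $\gamma,\xi$ are nonnegative and orthogonal. Since $\|H^T\gamma\|\le\|g^{(k)}\|$, Lemma 2 gives $\|\gamma\|=O(\sqrt N)$. The norms of $u$, $\tilde u^k$ and $\tilde\gamma$ are also $O(\sqrt N)$. Subtracting the two sets of equations gives
$$\|\tilde u^k-u\|^2=\langle\tilde\gamma-\gamma,\tilde\xi-\xi\rangle+\langle\tilde\gamma-\gamma,e_2\rangle+\langle e_1,\tilde u^k-u\rangle .$$
The first term equals $-\langle\tilde\gamma,\xi\rangle-\langle\gamma,\tilde\xi\rangle\le0$. Hence $\|\tilde u^k-u\|^2=O(b^{k_0/2}N)$.

Let $d\to\infty$ and then $k_0\to\infty$. The first coordinate of $\tilde u^k$, the identity $Q_{k,k}=1$ and (14) give the three limits. □

## F Proof of Corollary 1

*Proof.* Part (a) follows from (6) by letting $\lambda\to0$.

For (b), let $C^+$ be the stated cone. Property 1 and the first identity of Property 2 use only that $h$ is nondecreasing and 1-Lipschitz. Choose a closed ball around $w_j^0$ on which no $\langle w,x_i\rangle$ vanishes. For small $\lambda$, Property 1 shows that $z_{ji}^k$ keeps its initial sign while $w_j^k$ stays in this ball.

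For an inactive sample, $h$ vanishes both at $z_{ji}^k$ and at the target. The target is then feasible, so $\gamma_i^{k+1}=0$. For an active sample, $h$ is strictly increasing near $z_{ji}^k$, so the second identity of Property 2 holds. Thus, until $w_j^k$ leaves the ball, the proof of Theorem 1 applies to the active columns alone. It gives (6) with $p_j=\Pi_{C^+}w_j^0$.

Each step of $w_j^k$ has length $O(\sqrt\lambda)$, by (1) and Property 1. If $p_j=w_j^0$, the iterates therefore never leave the ball for small $\lambda$, and the neuron is frozen. Otherwise they either leave the ball or end within $O(\sqrt\lambda)$ of $p_j\ne w_j^0$, so it is not frozen.

For the probabilities, consider the cone generated by $k$ independent standard Gaussian vectors. By rotation invariance, the probability that it contains a given nonzero $w$ is unchanged if $w$ is an independent standard Gaussian vector. Almost surely, the cone contains $w$ exactly when the origin lies in the convex hull of the $k$ vectors and $-w$. Wendel's theorem [20] gives this event probability
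$$1-2^{-k}\sum_{i<d}\binom ki=\mathbb P(\mathrm{Bin}(k,\tfrac12)\ge d).$$
In (a), $k=n$. In (b), $k\sim\mathrm{Bin}(n,\frac12)$ counts the active samples. Given the active set, their signed inputs are independent standard Gaussian vectors, because the labels are independent fair signs. Averaging over $k$ gives $\mathbb P(\mathrm{Bin}(n,\frac14)\ge d)$. □
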